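# PIECEWISE $C^2$ FUNCTIONS: PIECEWISE QUADRATIC EXPANSIONS; LINKS TO PRIMAL-DUAL GRADIENT STRUCTURE AND EPI-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every continuous selection of finitely many $C^2$ functions has a second-order expansion, uniform on a neighborhood of the base point, by an explicit continuous piecewise quadratic function. The remainder is of third order when the pieces have Lipschitz Hessians. For a primal-dual gradient structured function, this extends the trajectory expansion of Mifflin and Sagastizábal to any piecewise $C^2$ retract in the structure set on which the function is continuous, without a primal feasible index set. For functions that are piecewise $C^2$ on a full neighborhood, we express second epi-derivatives through primal-dual Hessians and characterize the proper functions that arise in this way. We also obtain semialgebraic expansions of order $k$ for continuous finite selections of functions that have such expansions.

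**Key words.** second-order expansions, continuous selections, $\mathcal{VU}$-decomposition, epi-derivatives.

**AMS subject classifications.** Primary: 49J52, 90C31; Secondary: 58C20, 14P10

## 1. Introduction and motivation

Many nonsmooth functions in optimization are assembled from finitely many smooth pieces. At first order such a function is well understood, since its directional derivative is a continuous piecewise linear approximation [15]. At second order one would like a continuous piecewise quadratic approximation, valid in all directions at once.

Mifflin and Sagastizábal [11] developed second-order expansions for functions with primal-dual gradient (`pdg`) structure relative to a set $\mathcal P$. Their principal result, [11, Theorem 5.2], expands $f$ along a smooth trajectory tangent to the subspace $\mathcal U$. It assumes primal feasibility, which makes $f$ equal to a single $C^2$ function on the trajectory. The expansion does not describe $f$ off the trajectory, and primal feasibility can fail even for a maximum of four convex quadratics.

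In this paper we let the pieces change in an arbitrary continuous way. Theorem 5.1 shows that every continuous selection $f$ of finitely many $C^2$ functions near $\bar x$ satisfies
$$f(\bar x+h)=f(\bar x)+Q(h)+o(|h|^2), \tag{1.1}$$
where $Q$ is continuous, piecewise quadratic and given by a finite formula. No convexity, regularity or independence of gradients is assumed. For a `pdg`-structured function, Theorem 5.2 gives (1.1) on every piecewise $C^2$ retract $S\subseteq\mathcal P$ on which $f$ is continuous. Trajectories, $C^2$ manifolds and balls are such retracts, and a primal feasible trajectory gives back the expansion in [11].

When $f$ is a max-min combination of its pieces, (1.1) follows by replacing each piece with its Taylor polynomial; see [1] for such representations. For functions evaluated through smooth operations and absolute values, Griewank, Streubel and Tischendorf [5] give piecewise polynomial expansions of every order. A general selection comes with neither description. We show by example that *no* continuous selection of the Taylor polynomials of the pieces need satisfy (1.1).

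The closest results we know for general selections are directional. Second directional derivatives exist, although twice semidifferentiability can fail [4]. Liu, Xu and Zhang [9, Proposition 2.12] prove an expansion along all paths tangent to a fixed direction. Its coefficients can jump when the direction changes, so it does not provide a single continuous model. Our construction joins these directional expansions by an alternating sum over the cones of a fan, patterned on the composite expansions of matched asymptotics [16]. To our knowledge (1.1) is new for general selections.

For $f$ piecewise $C^2$ on a full neighborhood, we also express each finite value of the second epi-derivative as a minimum over primal-dual Hessians. In this class, the formula removes the transversality, primal feasibility and $\mathcal V$-minimality assumptions of [11, Theorem 6.1], as well as its restriction to directions in $\mathcal U$. Existence of the epi-limit can also be deduced from [9]. What we add is the formula, a characterization of the proper functions it produces, and a uniform expansion of the $\mathcal U$-Lagrangian of [7] under a sharpness condition. Earlier formulas cover fully amenable functions [13] and certain functions with polyhedral pieces [10]. Prox-regular partly smooth functions are treated at relative interior subgradients in [6], [8]. Second-order optimality conditions for piecewise smooth functions go back to [17], [3].

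Finally, we show that a continuous finite selection inherits semialgebraic expansions of any order from its pieces. This covers continuous selections of eigenvalues of $C^2$ symmetric matrix functions on a full neighborhood.

Section 2 fixes the setting, and Section 3 gives three examples, the last of which is followed through the paper. Section 4 constructs the directional expansions and shows how they match. Section 5 contains the main theorems. Sections 6 and 7 deal with epi-derivatives and semialgebraic expansions, respectively.

Our notation follows [11] and [14]. The convex and linear hulls of $Y$ are $\operatorname{con}Y$ and $\operatorname{lin}Y$, and $\delta_Y$ is its indicator function. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, and $t_+:=\max\{t,0\}$. The letter $c$ denotes a constant that may change from line to line.

## 2. Function structure and retracts

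A function is a *selection* of finitely many functions, called its *pieces*, if at every point it equals one of them. A continuous selection of $C^k$ functions is called $PC^k$. A continuous selection of polynomials of degree at most two is called *piecewise quadratic*; the regions of its pieces need not be polyhedral.

### 2.1. The standing hypothesis

Let $F$ be continuous on the ball $|h|\le r_0\le1$ in $\mathbb R^n$. Let $I$ be an index set with $m$ elements and
$$q_i(h):=a_i^\top h+b_i(h),\qquad b_i(h):=\tfrac12h^\top A_ih\qquad(i\in I),$$
with $A_i$ symmetric. We assume that
$$\min_{i\in I}|F(h)-q_i(h)|\le\omega(|h|)\,|h|^2\quad\text{for }|h|\le r_0, \tag{2.1}$$
where $\omega$ is nondecreasing, $\omega(r)\ge r$, and $\omega(r)\to0$ as $r\searrow0$. An index $i$ is *active at $h$* if $|F(h)-q_i(h)|\le\omega(|h|)|h|^2$. We set $\kappa:=\max_i\|A_i\|$.

Suppose $f$ is $PC^2$ near $\bar x$ with pieces $f_i$. By continuity, the pieces with $f_i(\bar x)\ne f(\bar x)$ can be discarded. Taylor's theorem then gives (2.1) for small $r_0$, with
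$$F(h)=f(\bar x+h)-f(\bar x),\qquad a_i=\nabla f_i(\bar x),\qquad A_i=\nabla^2f_i(\bar x). \tag{2.2}$$
If the Hessians are Lipschitz, we can take $\omega(r)=O(r)$.

### 2.2. Relation to `pdg` structure

A `pdg` structure for $f$ at $\bar x$ relative to $\mathcal P$ [11, Section 2.1] involves $C^2$ functions $f_0,\dots,f_{m_1}$ and $\varphi_1,\dots,\varphi_{m_2}$, whose gradients generate the Clarke subdifferential at points of $\mathcal P$. We use only its two conditions on function values:
$$f_i(\bar x)=f(\bar x)\ \text{ for all }i,\qquad f(x)\in\{f_0(x),\dots,f_{m_1}(x)\}\ \text{ for all }x\in\mathcal P. \tag{2.3}$$

A set $S\ni\bar x$ is a *$PC^2$ retract at $\bar x$* if there is a map $\pi$ from a ball $B$ about $\bar x$ into $S$, with $PC^2$ components, such that $\pi(x)=x$ on $S\cap B$. The following sets are examples.

(i) Any neighborhood of $\bar x$.

(ii) Any $C^2$ submanifold through $\bar x$. This includes the trajectories of [11], and the set $\{x:\varphi_\ell(x)=0\text{ for all }\ell\}$ when the $\nabla\varphi_\ell(\bar x)$ are linearly independent.

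(iii) A set defined by finitely many $C^2$ inequalities $\psi_l(x)\le0$, active at $\bar x$, when some $d$ satisfies $\nabla\psi_l(\bar x)^\top d<-1$ for all $l$. Here $\pi(x)=x+(\max_l\psi_l(x))_+d$.

## 3. Specific functions

The first example shows that the hypothesis of [11, Theorem 5.2] can fail for a very simple function. The second shows that some assumption on the geometry of $\mathcal P$ is needed.

**Example 3.1.** The function $f(x):=\max\{x_1^2,x_2^2\}+|x_3|$ has `pdg` structure at $0$ relative to a ball, with pieces $x_1^2\pm x_3$ and $x_2^2\pm x_3$. Here $\mathcal U=\{x:x_3=0\}$, and every trajectory is a graph over a neighborhood of $0$ in $\mathcal U$. Both pieces $x_1^2\pm x_3$ are below $f$ where $|x_2|>|x_1|$, and symmetrically for the other two. Hence no basic index set is primal feasible.

**Example 3.2.** Let $f(x):=x^2(10+\sin\log|x|)$ on $\mathbb R$, with $f(0):=0$. This convex $C^1$ function has `pdg` structure at $0$ with pieces $9x^2$ and $11x^2$, relative to the set $\mathcal P$ consisting of $0$ and the small $x$ with $\sin\log|x|=\pm1$. On $\mathcal P$ the ratio $f(x)/x^2$ oscillates as $x\searrow0$. A piecewise quadratic function is a single polynomial on some interval $(0,\varepsilon)$, so (1.1) cannot hold on $\mathcal P$.

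**Example 3.3.** For $x\in\mathbb R^3$ with $|x|<\frac12$, let
$$f_0:=x_2-x_1^2,\qquad f_1:=x_2+x_1^2,\qquad f_2:=0,\qquad f_3:=x_3^2+x_1x_2-2|x_1|^3 .$$
Put $g:=(f_3)_+$ where $x_3>0$ and $g:=0$ elsewhere. Define $f$ as the median
$$f:=\operatorname{med}\{f_0,\,g,\,f_1\}.$$
The function $g$ can jump only where $x_3=0$ and $f_3>0$. At such a point $|x_2|>2x_1^2$, so
$$0<f_3\le|x_1x_2|\le\tfrac12|x_2|<|x_2|-x_1^2 .$$
Thus $0$ and $f_3$ lie on the same side of the interval $[f_0,f_1]$, and the median does not jump. So $f$ is $PC^2$.

The Taylor polynomials at $0$ are $f_0$, $f_1$, $0$ and $q_3=x_3^2+x_1x_2$. Suppose a continuous selection $T$ of these four satisfies $f-T=o(|x|^2)$. For small $t>0$, consider the segment $x=(t,t^2/2,\mu t)$, $|\mu|\le\frac12$. On it,
$$f=\mu_+^2t^2+O(t^3),\qquad f_0=-\tfrac12t^2,\qquad f_1=\tfrac32t^2,\qquad q_3=\mu^2t^2+\tfrac12t^3>0 .$$
So $T$ can use only $0$ and $q_3$. These never meet on the segment, so $T$ equals one of them throughout. The choice $0$ fails at $\mu=\frac12$, and the choice $q_3$ fails at $\mu=-\frac12$. Therefore a piecewise quadratic expansion of $f$ must use new pieces.

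## 4. Directional expansions and their matching

Throughout this section we assume (2.1). Our basic tool is a quantitative form of the usual connectedness argument for selections.

**LEMMA 4.1.** *Suppose a continuous function on an interval takes all its values within $\varepsilon$ of a set of $m$ numbers. Then any two of its values differ by at most $2m\varepsilon$.*

*Proof.* The range is an interval covered by $m$ intervals of length $2\varepsilon$. ∎

In particular, suppose the values on $(0,t]$ are within $\varepsilon(t)$ of $m$ fixed numbers, where $\varepsilon(t)\to0$ as $t\searrow0$. Then the function has a limit at $0$, and the limit is one of those numbers.

### 4.1. Rays and parabolas

The next two lemmas are quantitative versions of facts known for $PC^2$ functions; see [15] and [9, Proposition 2.12].

**LEMMA 4.2.** *The limit $F'(w):=\lim_{s\searrow0}F(sw)/s$ exists for all $w$. It is a continuous, positively homogeneous selection of the functions $a_i^\top w$. Let $I(w):=\{i:a_i^\top w=F'(w)\}$. Then the following hold:*

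(i) *there is $c_1>0$ such that, for $|h|\le r_0$ and $i$ active at $h$,*
$$|F(h)-F'(h)|\le c_1|h|^2\quad\text{and}\quad|a_i^\top h-F'(h)|\le c_1|h|^2;$$

(ii) *for each $w$ there is $\delta>0$ such that, if $|w'-w|\le\delta$ and $0<s\le\delta$, every index active at $sw'$ belongs to $I(w)$.*

*Proof.* If $s|w|\le r_0$, then $F(sw)/s$ is within $cs|w|^2$ of one of the numbers $a_i^\top w$. By Lemma 4.1 the limit exists, is one of these numbers, and is within $cs|w|^2$ of $F(sw)/s$. The convergence is locally uniform, so $F'$ is continuous. Taking $s=1$ gives the first inequality in (i), and the second follows from activity.

For $i$ active at $sw'$, item (i) gives $|a_i^\top w'-F'(w')|\le c_1s|w'|^2$. If $i\notin I(w)$, this is impossible for $w'$ near $w$ and $s$ small. ∎

For $s>0$ define the parabolic difference quotient
$$D_s(w,z):=\frac{F(sw+s^2z)-sF'(w)}{s^2}.$$

**LEMMA 4.3.** *For all $w,z$ the limit $\Phi(w,z):=\lim_{s\searrow0}D_s(w,z)$ exists and equals $a_i^\top z+b_i(w)$ for some $i\in I(w)$. Moreover, let $t,r>0$ satisfy $tr\le r_0$ and $|w+sz|\le r$ for $0\le s\le t$. If every index active at $sw+s^2z$, $0<s\le t$, belongs to $I(w)$, then*
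$$|D_t(w,z)-\Phi(w,z)|\le2m\big(r^2\omega(tr)+\kappa\,rt|z|\big). \tag{4.1}$$

*Proof.* For $i\in I(w)$ we have
$$q_i(sw+s^2z)=sF'(w)+s^2\big(a_i^\top z+b_i(w+sz)\big).$$
Under the stated hypotheses, $D_s(w,z)$ is therefore within $r^2\omega(sr)+\kappa rs|z|$ of one of the numbers $a_i^\top z+b_i(w)$, $i\in I(w)$. Lemma 4.1 gives the limit and (4.1). By Lemma 4.2(ii), the hypotheses hold for any $(w,z)$ when $t$ is small enough. ∎

### 4.2. A fan of directions

The function $\Phi$ can be discontinuous in $w$. To isolate its jumps, cut $\mathbb R^n$ by the coordinate hyperplanes and by the hyperplanes $(a_i-a_{i'})^\top h=0$ with $a_i\ne a_{i'}$. Triangulate the resulting cones to obtain a simplicial fan with unit generators $e_j$.

Let $\Sigma$ be the family of index sets $\sigma$ for which $\{e_j\}_{j\in\sigma}$ generates a cone $C_\sigma$ of the fan. Write $C_\sigma^\circ$ for the relative interior of $C_\sigma$, with $C_\emptyset=C_\emptyset^\circ=\{0\}$. Each $h$ has a unique representation
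$$h=\sum_j\lambda_j(h)e_j,\qquad\lambda_j(h)\ge0,$$
whose support belongs to $\Sigma$. The coefficients are linear on each cone. For an index set $\rho$ put
$$h_\rho:=\sum_{j\in\rho}\lambda_j(h)e_j .$$
Each cone lies in an orthant, so decreasing the coefficients of $h$ does not increase its norm.

**LEMMA 4.4.**

(i) *On $C_\sigma^\circ$ the set $I(w)$ is constant. Denote it by $I_\sigma$. Then $F'(w)=a_i^\top w$ for $w\in C_\sigma$ and $i\in I_\sigma$.*

(ii) *There is $R>0$ with the following property. If $\sigma\subseteq\tau\in\Sigma$, $h\in C_\tau$, $|h|\le r_0$ and $\lambda_j(h)>R|h|^2$ for all $j\in\sigma$, then every index active at $h$ belongs to $I_\sigma$.*

*Proof.* On $C_\sigma^\circ$, any two of the functions $a_i^\top w$ agree everywhere or nowhere. Since $F'$ is a continuous selection and $C_\sigma^\circ$ is connected, (i) follows.

By (i) and the choice of the fan, $a_i^\top h-F'(h)$ is linear on $C_\tau$ and does not change sign there. Hence
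$$|a_i^\top h-F'(h)|=\sum_{j\in\tau}\gamma_{ij}\lambda_j(h),\qquad\gamma_{ij}:=|a_i^\top e_j-F'(e_j)| .$$
In particular, $i\in I_\sigma$ if and only if $\gamma_{ij}=0$ for all $j\in\sigma$. Let $\gamma$ be the least positive $\gamma_{ij}$, or $1$ if there is none, and put $R:=c_1/\gamma$. If $i$ is active at $h$ and $\gamma_{ij}>0$, then Lemma 4.2(i) gives $\lambda_j(h)\le R|h|^2$. This proves (ii). ∎

### 4.3. Matching

We now extend $\Phi$ from the relative interior of each cone to the whole cone. On a common face these extensions need not agree. Item (iv) below shows that they do agree once $z$ points far enough into the larger cone.

**LEMMA 4.5.** *For $\sigma\in\Sigma$, the restriction of $\Phi$ to $C_\sigma^\circ\times\mathbb R^n$ has a continuous extension $\Phi_\sigma$ to $C_\sigma\times\mathbb R^n$. The following hold:*

(i) *$\Phi_\sigma$ is a selection of the functions $a_i^\top z+b_i(w)$, $i\in I_\sigma$;*

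(ii) *$|\Phi_\sigma(w,z)-\Phi_\sigma(w',z')|\le c\big(|z-z'|+(|w|+|w'|)\,|w-w'|\big)$;*

(iii) *$\Phi_\sigma(w,z+p)=\Phi_\sigma(w,z)+F'(p)$ for $p\in C_\sigma$;*

(iv) *if $\sigma\subset\tau\in\Sigma$, $j\in\tau\setminus\sigma$, $w\in C_\sigma$, $z\in C_\tau$ and $\lambda_j(z)>R|w|^2$, then*
$$\Phi_\sigma(w,z)=\Phi_{\sigma\cup\{j\}}(w,z).$$

*Proof.* Since $I(w)$ is constant on $C_\sigma^\circ$, Lemma 4.2(ii) and (4.1) show that $D_s\to\Phi$ locally uniformly on $C_\sigma^\circ\times\mathbb R^n$. So $\Phi$ is continuous on this convex set.

Along the segment joining two of its points $(w,z)$ and $(w',z')$, each function in (i) varies by at most a quantity of the form on the right of (ii). Lemma 4.1 then gives (ii) on this set. Thus the continuous extension exists and satisfies (i) and (ii).

For (iii), the continuous function $t\mapsto\Phi_\sigma(w,z+tp)-tF'(p)$ takes finitely many values, by (i) and Lemma 4.4(i). Hence it is constant.

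To prove (iv), we may assume by continuity that $w\in C_\sigma^\circ$. Take $\varepsilon>0$ so small that $\lambda_j(z)>R(|w|+\varepsilon)^2$, and consider the points
$$x=s(w+\mu e_j)+s^2z\in C_\tau,\qquad0\le\mu\le\varepsilon .$$
They satisfy
$$|x|\le s(|w|+\varepsilon+s|z|),\qquad\lambda_j(x)\ge s^2\lambda_j(z),\qquad\lambda_l(x)\ge s\lambda_l(w)\ \text{ for }l\in\sigma .$$
For small $s$, Lemma 4.4(ii) therefore shows that all indices active at these points belong to $I_{\sigma\cup\{j\}}$. For such an index, $a_i^\top(w+\mu e_j)=F'(w+\mu e_j)$.

It follows that the continuous function $\mu\mapsto D_s(w+\mu e_j,z)$ stays within $\kappa\varepsilon(|w|+\varepsilon)+o(1)$ of the numbers $a_i^\top z+b_i(w)$. Here $o(1)\to0$ as $s\searrow0$, uniformly in $\mu$. Apply Lemma 4.1 on $[0,\varepsilon]$ and let $s\searrow0$. Since $w+\varepsilon e_j\in C^\circ_{\sigma\cup\{j\}}$, we obtain
$$|\Phi_\sigma(w,z)-\Phi_{\sigma\cup\{j\}}(w+\varepsilon e_j,z)|\le2m\kappa\,\varepsilon(|w|+\varepsilon).$$
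Letting $\varepsilon\searrow0$ completes the proof. ∎

**Example (continuation of Example 3.3).** Here $F=f$ and $F'(w)=w_2$. The gradients at $0$ are $0$ and $(0,1,0)^\top$, so we can use the fan of orthants. Direct computation gives
$$\Phi(w,z)=\begin{cases}z_2-w_1^2&\text{if }w_2>0,\\ \operatorname{med}\{z_2-w_1^2,\ (w_3)_+^2,\ z_2+w_1^2\}&\text{if }w_2=0,\\ z_2+w_1^2&\text{if }w_2<0.\end{cases} \tag{4.2}$$
The first two expressions agree when $z_2$ is large relative to $|w|^2$, as Lemma 4.5(iv) predicts.

## 5. Second-order expansions

We combine the functions $\Phi_\sigma$ by inclusion and exclusion. For $\tau\in\Sigma$ and $h\in C_\tau$, define
$$Q(h):=\sum_{\rho\subseteq\sigma\subseteq\tau}(-1)^{|\sigma\setminus\rho|}\,\Phi_\sigma(h_\rho,h). \tag{5.1}$$
The sum is over all pairs $(\rho,\sigma)$, and empty sets are included.

**THEOREM 5.1.** *Suppose $F$ is continuous and satisfies (2.1). Then (5.1) defines a continuous piecewise quadratic function on $\mathbb R^n$, and there is a constant $c$ such that*
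$$|F(h)-Q(h)|\le c\,\omega(|h|)\,|h|^2\quad\text{for all }|h|\le r_0 .$$
*In particular, every function $f$ that is $PC^2$ near $\bar x$ has the expansion (1.1). If its pieces have Lipschitz Hessians, the remainder is $O(|h|^3)$.*

*Proof.* Suppose $j\in\tau$ and $\lambda_j(h)=0$. For each $\sigma$ containing $j$, the terms indexed by $\rho\not\ni j$ and by $\rho\cup\{j\}$ cancel. So $\tau$ can be replaced by the support of $h$, and $Q$ is well defined. It is continuous on each of the finitely many closed cones, and hence on $\mathbb R^n$. On $C_\tau$ the map $h\mapsto h_\rho$ is linear, so $Q$ is piecewise quadratic by Lemma 4.5(i).

At $h=0$ both $F$ and $Q$ vanish. Now fix $h\in C_\tau$ with $0<|h|\le r_0$, and let
$$\beta:=\{j\in\tau:\lambda_j(h)>R|h|^2\}.$$
We split the terms of (5.1) into three groups.

First, fix $\sigma\not\subseteq\beta$ and choose $j\in\sigma\setminus\beta$. Pair each $\rho\subseteq\sigma\setminus\{j\}$ with $\rho\cup\{j\}$. The two terms have opposite signs, and Lemma 4.5(ii) gives
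$$|\Phi_\sigma(h_\rho,h)-\Phi_\sigma(h_{\rho\cup\{j\}},h)|\le2c\,|h|\,\lambda_j(h)\le2cR\,|h|^3 .$$
So the terms with $\sigma\not\subseteq\beta$ contribute $O(|h|^3)$.

Second, fix a proper subset $\rho$ of $\beta$ and choose $j\in\beta\setminus\rho$. Pair each $\sigma$ satisfying $\rho\subseteq\sigma\subseteq\beta\setminus\{j\}$ with $\sigma\cup\{j\}$. Since $\lambda_j(h)>R|h|^2\ge R|h_\rho|^2$, the two terms cancel exactly, by Lemma 4.5(iv).

Only the term $\rho=\sigma=\beta$ remains. Thus
$$|Q(h)-\Phi_\beta(h_\beta,h)|\le c|h|^3. \tag{5.2}$$

It remains to compare this term with $F(h)$. Put $w:=h_\beta\in C_\beta^\circ$ and $z:=h-w$, so that $|z|\le nR|h|^2$. For $0<s\le1$ we have $|w+sz|\le|h|$ and, for $j\in\beta$,
$$\lambda_j(sw+s^2z)=s\lambda_j(h)>sR|h|^2\ge R\,|sw+s^2z|^2 .$$
By Lemma 4.4(ii), all indices active along this parabola belong to $I_\beta=I(w)$. So (4.1) applies with $t=1$ and $r=|h|$, and gives
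$$|F(h)-F'(w)-\Phi_\beta(w,z)|\le c\big(\omega(|h|)|h|^2+|h|^3\big).$$
By Lemma 4.5(iii), $F'(w)+\Phi_\beta(w,z)=\Phi_\beta(h_\beta,h)$. The estimate now follows from (5.2) and $\omega(r)\ge r$. The last two assertions follow from (2.2). ∎

Conversely, an expansion of this kind implies (2.1) near $0$, with the pieces of $Q$ that vanish at $0$ and a multiple of $\omega$. So (2.1) characterizes the continuous functions vanishing at $0$ that have such an expansion.

**THEOREM 5.2.** *Let $f$ have* `pdg` *structure at $\bar x$ relative to $\mathcal P$, or merely satisfy (2.3) with $C^2$ functions $f_i$. Suppose $S\subseteq\mathcal P$ is a $PC^2$ retract at $\bar x$, with retraction $\pi$, and that $f|_S$ is continuous. Then $F(h):=f(\pi(\bar x+h))-f(\bar x)$ satisfies (2.1), and the function $Q$ from (5.1) satisfies*
$$f(x)=f(\bar x)+Q(x-\bar x)+o(|x-\bar x|^2)\qquad(x\in S,\ x\to\bar x).$$
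*If the $f_i$ and the pieces of $\pi$ have Lipschitz second derivatives, the remainder is $O(|x-\bar x|^3)$.*

*Proof.* Choosing one piece for each component of $\pi$ gives finitely many $C^2$ maps $\pi^l$, one of which equals $\pi$ at each point. Near $\bar x$, only those with $\pi^l(\bar x)=\bar x$ occur. By (2.3), the continuous function $F$ is a selection of the $C^2$ functions $f_i(\pi^l(\bar x+h))-f(\bar x)$. Apply Theorem 5.1, and use $\pi(x)=x$ on $S$ near $\bar x$. ∎

**Remark 5.3.** In the notation of [11], let $K$ be a primal feasible basic index set with trajectory $\chi(u)=\bar x+\bar Uu+\bar Vv_K(u)$. Take $S$ to be this trajectory and $\pi(x)=\chi(\bar U^\top(x-\bar x))$. Then $F$ has a single piece, so $\Phi_\sigma$ does not depend on $\sigma$. In (5.1) only the term $\rho=\sigma=\tau$ survives, and $Q$ is the Taylor polynomial
$$\bar g_{\mathcal U}^\top u+\tfrac12u^\top\bar H_Ku,\qquad u=\bar U^\top h .$$
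This is the third expansion in [11, Theorem 5.2]. The versions with a parameter $y$ follow from it by expanding the $C^2$ function $y^\top\bar Vv_K(u)$. Thus that theorem is the one-piece case of Theorem 5.2.

**Example (continuation of Example 3.3).** Let $C_\tau$ be an orthant, and let $\tau'$ be $\tau$ without its generator on the $x_2$-axis. By (4.2), no $\Phi_\sigma$ depends on $w_2$, so the terms with $\sigma\not\subseteq\tau'$ cancel in pairs. For $\sigma\subseteq\tau'$, all $\Phi_\sigma$ are given by the middle line of (4.2), so only $\rho=\sigma=\tau'$ survives. Hence
$$f(x)=\operatorname{med}\{x_2-x_1^2,\ (x_3)_+^2,\ x_2+x_1^2\}+O(|x|^3).$$
The new piece $x_3^2$ is not the Taylor polynomial of any $f_i$.

## 6. Link to second-order epi-derivatives

In this section $f$ is $PC^2$ on a full neighborhood of $\bar x$, and we use (2.2). This covers a continuous `pdg`-structured function when $\bar x$ is interior to $\mathcal P$. For $y\in\mathbb R^n$ let
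$$E_t(w):=\frac{F(tw)-ty^\top w}{\frac12t^2}.$$
The second subderivative $\mathrm d^2f(\bar x|y)$ is the lower epi-limit of $E_t$ as $t\searrow0$. It is lower semicontinuous. Where it equals the upper epi-limit, it is called the *second epi-derivative* [14, Chapter 13]. We allow the values $\pm\infty$.

### 6.1. Connection with primal-dual Hessians

Following [11], a nonempty set $K\subseteq I$ is *basic* if the vectors $a_i$, $i\in K$, are affinely independent. It is *dual feasible for $y$* if $y=\sum_{i\in K}\alpha_ia_i$ with $\alpha_i\ge0$ and $\sum_{i\in K}\alpha_i=1$. The multipliers are then unique, and we put
$$H_K(y):=\sum_{i\in K}\alpha_i\nabla^2f_i(\bar x).$$
This is the matrix $M_K(0;\bar V^\top y)$ of [11, Theorem 5.1].

In place of primal feasibility, we say that $K$ is *feasible in direction $w$* if, for some $z$,
$$f_i(\bar x+sw+s^2z)=f(\bar x+sw+s^2z)+o(s^2)\quad\text{as }s\searrow0,\text{ for all }i\in K .$$
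Equivalently, $K\subseteq I(w)$ and $\Phi(w,z)=a_i^\top z+b_i(w)$ for all $i\in K$.

Let $\mathcal K(w,y)$ be the family of basic sets that are dual feasible for $y$ and feasible in direction $w$. For $K\in\mathcal K(w,y)$ and a corresponding $z$, averaging with the weights $\alpha_i$ gives
$$F'(w)=y^\top w,\qquad\tfrac12w^\top H_K(y)w=\Phi(w,z)-y^\top z. \tag{6.1}$$

**THEOREM 6.1.** *Let $f$ be $PC^2$ near $\bar x$. For all $y$ and $w$ the second epi-derivative exists. If $F'(w')\ge y^\top w'$ for all $w'$ near $w$, then*
$$\mathrm d^2f(\bar x|y)(w)=\min\{w^\top H_K(y)w:K\in\mathcal K(w,y)\}, \tag{6.2}$$
*where $\mathcal K(w,y)$ is nonempty exactly when $F'(w)=y^\top w$, and $\min\emptyset=+\infty$. Otherwise the value is $-\infty$.*

*Proof.* By Lemma 4.2(i),
$$E_t(w')=\frac2t\big(F'(w')-y^\top w'\big)+O(1), \tag{6.3}$$
uniformly for bounded $w'$. If $F'(w)\ne y^\top w$, the epi-limit is therefore $+\infty$ or $-\infty$ according to the sign of the difference. Also $\mathcal K(w,y)$ is empty, by (6.1).

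Now suppose $F'(w)=y^\top w$. Then $\frac12E_t(w+p)=D_t(w,p/t)-y^\top p/t$. For small $t$ and $p$, Lemma 4.2(ii) allows us to use (4.1) with $z=p/t$. This gives
$$\tfrac12E_t(w+p)=\Phi(w,p/t)-y^\top(p/t)+o(1)\qquad\text{as }t\searrow0,\ p\to0 .$$
Arbitrary $p$ gives a lower bound for the lower epi-limit. The choice $p=tz$, for each fixed $z$, gives the matching upper bound for the upper epi-limit. So the epi-limit exists, and
$$\mathrm d^2f(\bar x|y)(w)=2\inf_z\{\Phi(w,z)-y^\top z\}. \tag{6.4}$$

If $F'(w')<y^\top w'$ at points arbitrarily near $w$, lower semicontinuity makes this value $-\infty$. Otherwise it is finite, by (6.3). The function $\Phi(w,\cdot)$ is a continuous selection of affine functions, so it is affine on each of finitely many polyhedra covering $\mathbb R^n$. Hence the infimum is attained at some $z^*$.

Let $J$ be the set of $i\in I(w)$ with $\Phi(w,z^*)=a_i^\top z^*+b_i(w)$. Near $z^*$ only these pieces occur. If $y\notin\operatorname{con}\{a_i\}_{i\in J}$, some $d$ satisfies $(a_i-y)^\top d<0$ for all $i\in J$. This contradicts the minimality of $z^*$.

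By Carathéodory's theorem, $J$ therefore contains a basic set that is dual feasible for $y$. This set belongs to $\mathcal K(w,y)$ and attains the value (6.4), by (6.1). The same identity shows that no member of $\mathcal K(w,y)$ gives a smaller value. ∎

In the present class, the necessary condition of [11, Corollary 5.3] now has a counterpart without a gap.

**COROLLARY 6.2.** *Let $f$ be $PC^2$ near $\bar x$, and suppose $F'\ge0$. Then*
$$\liminf_{x\to\bar x,\ x\ne\bar x}\frac{f(x)-f(\bar x)}{\frac12|x-\bar x|^2}=\min\{w^\top H_K(0)w:\ |w|=1,\ K\in\mathcal K(w,0)\}.$$
*So the right side is nonnegative at a local minimizer, and it is positive exactly when $f$ has quadratic growth at $\bar x$.*

*Proof.* By compactness of the unit sphere, the left side equals $\min_{|w|=1}\mathrm d^2f(\bar x|0)(w)$. Apply (6.2). ∎

Next we determine which functions occur in (6.2).

**THEOREM 6.3.** *A function $q:\mathbb R^n\to(-\infty,+\infty]$ equals $\mathrm d^2f(\bar x|y)$ for some $PC^2$ function $f$ and some $y$ if and only if*
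$$q=\min_{1\le l\le N}(p_l+\delta_{C_l}), \tag{6.5}$$
*where $N\ge1$, each $C_l$ is a convex polyhedral cone, and $p_l$ is a continuous selection of finitely many quadratic forms on $C_l$.*

*Proof.* Suppose $q=\mathrm d^2f(\bar x|y)$. Since $q>-\infty$, the function $F'(w)-y^\top w$ is nonnegative. It is linear on each cone of the fan, so $\operatorname{dom}q$ is a union of cones $C_\sigma$. For each of them let
$$p_\sigma(w):=2\inf_z\{\Phi_\sigma(w,z)-y^\top z\},\qquad w\in C_\sigma .$$
By (6.4) and (6.2), on $C_\sigma^\circ$ this function equals $q$ and is a selection of the forms $w^\top H_K(y)w$. By Lemma 4.5(ii), it is finite and continuous on $C_\sigma$, so it is a selection there too. Lower semicontinuity gives $q\le p_\sigma$ on $C_\sigma$. Since the sets $C_\sigma^\circ$ cover $\operatorname{dom}q$, (6.5) follows.

Conversely, let $\Pi_l$ be the projection onto $C_l$. It is continuous and positively homogeneous, and it is a selection of finitely many linear maps. Also $p_l(th)=t^2p_l(h)$ for $t>0$, by Lemma 4.1. The function
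$$f(h):=\min_l\{\tfrac12p_l(\Pi_lh)+|h-\Pi_lh|_1\}$$
is piecewise quadratic. For $\bar x=y=0$, its quotients are
$$E_t(w)=\min_l\{p_l(\Pi_lw)+2|w-\Pi_lw|_1/t\}.$$
They are continuous and increase pointwise to $q$ as $t\searrow0$. Hence they epi-converge to $q$ [14, Proposition 7.4]. ∎

### 6.2. Connection with $\mathcal U$-Lagrangians

Let $\mathcal V:=\operatorname{lin}\{a_i-a_{i'}:i,i'\in I\}$ and $\mathcal U:=\mathcal V^\perp$. The next result expands the localized $\mathcal U$-Lagrangian without assuming that its minimizers form a smooth trajectory.

**THEOREM 6.4.** *Let $f$ be $PC^2$ near $\bar x$. Suppose $y\in a_i+\mathcal V$ and $F'(v)>y^\top v$ for all nonzero $v\in\mathcal V$. Then, for each small enough $\delta>0$ and as $u\to0$ in $\mathcal U$,*
$$\min_{v\in\mathcal V,\,|v|\le\delta}\{f(\bar x+u+v)-y^\top v\}=f(\bar x)+y^\top u+\tfrac12\min_{K\in\mathcal K(u,y)}u^\top H_K(y)u+O\big(\omega(2|u|)|u|^2\big).$$

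*Proof.* The vectors $a_i$ and $y$ have the same $\mathcal U$-component, so $I(u)=I$ and $F'(u)=y^\top u$. As in Lemma 4.5(iii), adding $p\in\mathcal U$ to the argument of $F'$ or of $\Phi(u,\cdot)$ adds $y^\top p$ to its value. In particular, for some $\mu>0$,
$$\psi(v):=F'(v)-y^\top v=F'(u+v)-y^\top(u+v)\ge\mu|v|\qquad(v\in\mathcal V).$$
Define
$$G(v):=F(u+v)-y^\top(u+v),\qquad G_0(v):=\Phi(u,v)-y^\top v .$$
By Theorem 6.1 and (6.4), the minimum of $G_0$ over $\mathcal V$ is the second-order term in the statement. Lemma 4.2(i), applied at $u+v$ and at $su+s^2v$ with $s\searrow0$, gives
$$|G(v)-\psi(v)|\le c_1(|u|^2+|v|^2),\qquad|G_0(v)-\psi(v)|\le c_1|u|^2 .$$
Take $\delta\le\min\{r_0/2,\ \mu/(2c_1)\}$. Comparison with $v=0$ shows that the minimizers of $G$ on $|v|\le\delta$, and those of $G_0$ on $\mathcal V$, satisfy $|v|\le4c_1|u|^2/\mu$. On this ball, (4.1) with $t=1$ and $r=2|u|$ gives $|G-G_0|\le c\,\omega(2|u|)|u|^2$ for small $u$. The two minimum values differ by no more than this. ∎

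**Example (conclusion of Example 3.3).** For $y=(0,1,0)^\top$, formulas (4.2) and (6.4) give
$$\mathrm d^2f(0|y)(w)=\begin{cases}-2w_1^2&\text{if }w_2\ge0,\\ \phantom{-}2w_1^2&\text{if }w_2<0.\end{cases}$$
The minimum in (6.2) is attained by $K=\{0\}$ and $K=\{1\}$, respectively. Neither set is transversal or primal feasible in the sense of [11]. The epi-derivative is finite but discontinuous, so the cones in (6.5) are needed even for finite functions.

## 7. Link to semialgebraic functions

Eigenvalue functions need not be $PC^2$ on a neighborhood. To cover them, and to reach higher orders, we now allow semialgebraic pieces.

We use the following facts from [2, Chapter 2 and Theorem 9.3.2].

(a) A semialgebraic set has finitely many connected components, and each is semialgebraic.

(b) A semialgebraic function of $t>0$ has a limit in $[-\infty,+\infty]$ as $t\searrow0$. If it is positive, it exceeds $t^N$ near $0$ for some integer $N\ge1$.

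(c) *Hardt's theorem.* For a continuous semialgebraic map $W\to Y$, there is a finite semialgebraic partition of $Y$ such that, over each member, the map is semialgebraically homeomorphic to a product projection.

**THEOREM 7.1.** *Let $k\ge1$ be an integer, and let $F,p_1,\dots,p_m$ be continuous on the ball $|h|\le r_0$, with the $p_i$ semialgebraic. Suppose*
$$\min_i|F(h)-p_i(h)|\le e(h):=\eta(|h|)|h|^k,$$
*where $\eta$ is nondecreasing and $\eta(r)\to0$ as $r\searrow0$. Then the following hold:*

(i) *there is a continuous semialgebraic $Q$ near $0$ with $F-Q=o(|h|^k)$;*

(ii) *if the $p_i$ are polynomials of degree at most $k$ and $\eta(r)=O(r)$, then $Q$ can be taken to be a continuous selection of polynomials of degree at most $k+1$, with $F-Q=O(|h|^{k+1})$.*

*In particular, (i) applies to every $PC^k$ function, and (ii) applies if the $k$th derivatives of its pieces are Lipschitz.*

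*Proof.* Sort the $p_i$ pointwise, so that $p_1\le\dots\le p_m$. The sorted functions are continuous semialgebraic selections of the original ones. For $j<m$ put
$$g_j:=p_{j+1}-p_j,\qquad F_j:=\min\{(F-p_j)_+,\ g_j\}.$$
Then $|F-p_1-\sum_jF_j|\le e$ and $\min\{F_j,g_j-F_j\}\le e$. So it suffices to approximate one continuous function $G=F_j$ satisfying
$$0\le G\le g,\qquad\min\{G,g-G\}\le e,$$
where $g=g_j$. If $g(0)>0$, continuity shows that $Q=0$ or $Q=g$ works near $0$. Assume from now on that $g(0)=0$.

We will choose $r_1>0$, a continuous semialgebraic $\theta\ge0$, and a union $\Omega^+$ of components of
$$\Omega:=\{h:0<|h|<r_1,\ g(h)>\theta(h)\}.$$
We then set $Q:=g-\theta$ on $\Omega^+$ and $Q:=0$ elsewhere. This function is semialgebraic by (a). It is continuous on $\Omega$, and the inequality $0\le Q\le(g-\theta)_+$ gives continuity at the other points of $|h|<r_1$.

For (ii), let $e\le c|h|^{k+1}$ and take $\theta:=2c|h|_1^{k+1}$. On $\Omega$ we have $g>2e$, so $G\ne g/2$. Hence $\Omega^+:=\{h\in\Omega:G>g/2\}$ is a union of components. This choice gives $|G-Q|\le e+\theta$ for $|h|<r_1$, and $Q$ is a selection of polynomials of degree at most $k+1$.

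For (i), the function $\eta$ may decay more slowly than any power, so we choose $\theta$ from $g$ alone. Apply (c) to the map $(h,\varepsilon)\mapsto(\varepsilon,|h|)$ from
$$W:=\{(h,\varepsilon):0<|h|<r_0,\ 0<\varepsilon<1,\ g(h)>\varepsilon|h|^k\}$$
to $(0,1)\times(0,r_0)$. By cylindrical decomposition and (b), one member of the partition contains a set
$$D=\{(\varepsilon,r):0<\varepsilon<\varepsilon_0,\ 0<r<\varepsilon^N\}.$$
So the part $W_D$ of $W$ over $D$ is a product over $D$.

The set $D':=\{(\varepsilon,r)\in D:\eta(r)<\varepsilon/2\}$ is nonempty. It is connected, because one stays in it by decreasing $r$ or by increasing $\varepsilon$ below $\varepsilon_0$. By the product structure, the part of each component of $W_D$ lying over $D'$ is nonempty and connected. On that part $G\ne g/2$. Call the component *positive* if $G>g/2$ there.

Let $\varepsilon(r):=2r^{1/N}$ and $\theta(h):=\varepsilon(|h|)|h|^k$. Take $r_1$ so small that $(\varepsilon(r),r)\in D$ for $0<r<r_1$. Let $\Omega^+$ consist of those $h\in\Omega$ for which $(h,\varepsilon(|h|))$ lies in a positive component. By (a), this set is open and closed in $\Omega$.

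Fix $\varepsilon_1\in(0,\varepsilon_0)$, and let $r=|h|\in(0,r_1)$ be so small that $\varepsilon(r)<\varepsilon_1$ and $\eta(r)<\varepsilon_1/2$. If $g(h)\le\varepsilon_1r^k$, then $|G(h)-Q(h)|\le\varepsilon_1r^k$. Otherwise the segment $\{h\}\times[\varepsilon(r),\varepsilon_1]$ lies in $W_D$, and its upper end lies over $D'$. So $h\in\Omega^+$ exactly when $G(h)>g(h)/2$, and
$$|G(h)-Q(h)|\le e(h)+\theta(h)\le2\varepsilon_1r^k .$$
Since $\varepsilon_1$ is arbitrary, (i) follows. ∎

**COROLLARY 7.2.** *Consider the functions near $\bar x$ obtained from $C^2$ functions and continuous semialgebraic functions by finitely many operations of two kinds:*

(i) *taking a continuous selection of finitely many functions;*

(ii) *forming $\theta(f_1,\dots,f_l)$, where $\theta$ is locally Lipschitz and semialgebraic.*

*Each such $f$ satisfies (1.1) with $Q$ continuous and semialgebraic. Its second epi-derivative at $\bar x$ exists, possibly with infinite values, for all $y$ and $w$.*

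*Proof.* The initial functions have such expansions. Operation (i) preserves them by Theorem 7.1(i), and operation (ii) preserves them by the Lipschitz property.

The quotients $E_t$ of $f$ and of $Q$ differ by $o(1)$, uniformly on bounded sets. For $Q$ and each $\delta>0$, the function $t\mapsto\inf_{|w'-w|\le\delta}E_t(w')$ is semialgebraic for small $t$. By (b), it has a limit as $t\searrow0$. The supremum of these limits over $\delta$ is both the lower and the upper epi-limit at $w$. ∎

The last step is the familiar argument for definable families; compare [12, Proposition 3.3]. Here $f$ itself need not be definable or prox-regular. The corollary covers all three examples in [11, Section 3] on full neighborhoods. It also covers every continuous selection of eigenvalues of finitely many $C^2$ symmetric matrix functions.

## 8. Conclusion

The principal result is Theorem 5.1: a continuous selection of finitely many $C^2$ functions has a continuous piecewise quadratic Taylor expansion. Formula (5.1) constructs it, and Example 3.3 shows that the Taylor polynomials of the pieces do not suffice. For `pdg`-structured functions, Theorem 5.2 replaces a primal feasible trajectory by any $PC^2$ retract in $\mathcal P$ on which the function is continuous. Example 3.2 shows that the result does not extend to an arbitrary $\mathcal P$.

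The Hessian formulas of Section 6 require $PC^2$ structure on a full neighborhood. They complement [11, Theorem 6.1] when the structure is known only on a smaller set.

At order $k\ge3$, Theorem 7.1 gives semialgebraic expansions, and piecewise polynomial ones of degree $k+1$ when the $k$th derivatives are Lipschitz. We do not know whether degree $k$ always suffices.

## REFERENCES

[1] S. G. Bartels, L. Kuntz, and S. Scholtes, *Continuous selections of linear functions and nonsmooth critical point theory*, Nonlinear Anal., 24 (1995), pp. 385–407.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, 1998.

[3] R. W. Chaney, *Piecewise $C^k$ functions in nonsmooth analysis*, Nonlinear Anal., 15 (1990), pp. 649–660.

[4] Y. Cui, T.-H. Chang, M. Hong, and J.-S. Pang, *A study of piecewise linear-quadratic programs*, arXiv:1709.05758.

[5] A. Griewank, T. Streubel, and C. Tischendorf, *On the abs-polynomial expansion of piecewise smooth functions*, Optimization Online preprint, 2020.

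[6] N. T. V. Hang and E. Sarabi, *A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions*, arXiv:2411.00655.

[7] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[8] S. Liu, *A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions*, arXiv:2609.18683.

[9] X. Liu, M. Xu, and L. Zhang, *Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming*, arXiv:2511.02439.

[10] Y. Liu and S. Pan, *Twice epi-differentiability and parabolic regularity of a class of non-amenable functions*, arXiv:2212.00303.

[11] R. Mifflin and C. Sagastizábal, *Primal-dual gradient structured functions: second-order results; links to epi-derivatives and partly smooth functions*, SIAM J. Optim., 13 (2003), pp. 1174–1194.

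[12] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.

[13] R. T. Rockafellar, *First- and second-order epi-differentiability in nonlinear programming*, Trans. Amer. Math. Soc., 307 (1988), pp. 75–108.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, 1998.

[15] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[16] M. Van Dyke, *Perturbation Methods in Fluid Mechanics*, Parabolic Press, 1975.

[17] R. S. Womersley, *Optimality conditions for piecewise smooth functions*, Math. Programming Stud., 17 (1982), pp. 13–27.
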